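# Closedness and existence of solutions for variational inequalities over products of sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a variational inequality governed by a set-valued mapping over a finite product of convex sets. We prove that a coercive problem has a solution if its restrictions to products of polytopes are solvable and its restrictions to products of convex sets have relatively weakly closed, possibly empty, solution sets. This extends Inoan's existence theorem for C-pseudomonotone mappings, without assuming any form of monotonicity. For mappings with weak\* compact convex values, we characterize when the solution set is nonempty and weakly compact over every weakly compact product of convex subsets. Polytopes of bounded dimension do not suffice. Under parametric forms of closedness and coercivity, together with finite-dimensional upper semi-continuity and weak\* compact values, we also obtain a continuum of solutions.

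*Mathematics subject classification:* 47J20, 49J40, 47H04.

*Keywords and phrases:* variational inequality over a product of sets; set-valued mapping; closed solution set; C-pseudomonotonicity.

## 1. Introduction

Nash games, network equilibria and coupled boundary value problems lead to variational inequalities whose feasible set is a Cartesian product. In infinite dimensions one usually solves finite-dimensional problems and then uses pseudomonotonicity to pass to a weak limit (see [6], [18], [4]). For products, weighted and componentwise monotonicity conditions have also been used (see [19], [1], [2]).

Inoan [13, Theorem 6] proved existence for a coercive, C-pseudomonotone mapping which has weak\* compact values and is upper semi-continuous on finite-dimensional subspaces. C-pseudomonotonicity goes back to Brézis, Nirenberg and Stampacchia [7]. It unifies the algebraic and topological notions of pseudomonotonicity and is studied also in [14], [12], [17].

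Weak closedness of the solution set is a familiar consequence of pseudomonotonicity (see [22]). We show that this consequence, required over the subproducts of the feasible set, can take the place of pseudomonotonicity. Together with coercivity and solvability over products of polytopes, it gives existence (Theorem 4). For weak\* compact convex values this leads to a necessary and sufficient condition (Theorem 7). The closest characterizations known to us are those of Ernst and Théra [9], for linear operators, and of John [15], for Minty inequalities.

Since only subproducts are tested, the result reaches mappings that are neither C-pseudomonotone nor quasimonotone for any constant weighting of their components (Remark 10). It does not contain the existence theorems for quasimonotone mappings [3], [2], whose solution sets need not be closed. The last section treats inequalities that depend on a parameter.

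## 2. A general existence result

For $i\in I=\{1,\dots,n\}$, let $X_i$ be a real topological vector space whose dual $X_i^*$ separates points. Put $X=\prod X_i$ and $X^*=\prod X_i^*$. Unless another topology is named, $X_i$ and $X$ carry their weak topologies.

Let $K_i\subset X_i$ be nonempty and convex, let $K=\prod K_i$, and let $F_i:K\to2^{X_i^*}$ have nonempty values. We write
$$\varphi_i(x,z)=\sup_{f\in F_i(x)}\langle f,z-x_i\rangle\in(-\infty,+\infty],\qquad x\in K,\ z\in X_i .$$
The function $\varphi_i(x,\cdot)$ is convex and lower semi-continuous, and
$$\varphi_i(x,x_i)=0,\qquad \varphi_i\big(x,(1-t)x_i+tz\big)=t\,\varphi_i(x,z)\quad(0<t\leqslant1).\tag{1}$$
The problem under study is
$$\text{find } x\in K \text{ such that }\ \sum_{i=1}^n\varphi_i(x,y_i)\geqslant0\ \text{ for all } y\in K.\tag{VI}$$

A *box* is a set $C=\prod C_i$ with $C_i\subset K_i$ nonempty and convex. It is *polytopal* if every $C_i$ is a polytope, that is, the convex hull of finitely many points. We denote by $S(C)$ the solution set of (VI) with $C$ in place of $K$. Varying one coordinate of $y$ at a time gives
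$$S(C)=\{x\in C\mid \varphi_i(x,\cdot)\geqslant0\text{ on }C_i\text{ for each }i\in I\}.$$

We begin with the classical finite-dimensional result.

**LEMMA 1.** *Let $P$ be a polytopal box. If every $F_i$ is upper semi-continuous on $P$ for the weak\* topology and has weak\* compact values there, then $S(P)\ne\emptyset$.*

*Proof.* Since $P$ is finite-dimensional, the pairing $(f,x)\mapsto\langle f,z-x_i\rangle$ is jointly continuous on $X_i^*\times P$. By Berge's maximum theorem, $\varphi_i(\cdot,z)$ is upper semi-continuous on $P$. Hence the sets $Q(y)=\{x\in P\mid\sum_i\varphi_i(x,y_i)\geqslant0\}$, $y\in P$, are compact. Convexity and (1) give $\operatorname{co}\{y^1,\dots,y^p\}\subset\bigcup_k Q(y^k)$. By Fan's lemma [11], compact sets with this covering property have a common point. □

Given a polytopal box $P^0$ and a compact set $B\subset K$, we consider the following conditions:

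*(a) for each box $C\supset P^0$, the set $S(C)$ is closed in $C$;*

*(b) for each $x\in K\setminus B$, there are $i\in I$ and $z\in P_i^0$ with $\varphi_i(x,z)<0$;*

*(c) $S(P)\neq\emptyset$ for each polytopal box $P\supset P^0$.*

We shall enlarge the factors of a polytopal box one at a time. In the next two lemmas we fix $i\in I$ and, for $j\ne i$, convex sets $C_j$ that are closed in $K_j$ and satisfy $P_j^0\subset C_j\subset K_j$. Put
$$Y=\{x\in K\mid x_j\in C_j\text{ and }\varphi_j(x,\cdot)\geqslant0\text{ on }C_j\text{ for each }j\ne i\}.$$
For a convex set $D$ with $P_i^0\subset D\subset K_i$, the solution set over the box with factors $D$ and $C_j$ is
$$S_i(D)=\{x\in Y\mid x_i\in D,\ \varphi_i(x,\cdot)\geqslant0\text{ on }D\}.$$
Let $\mathcal P$ be the family of polytopes $P$ with $P_i^0\subset P\subset K_i$, directed by inclusion, and let
$$A(P)=\{x\in Y\mid\varphi_i(x,z)>0\text{ for each }z\in P\},\qquad P\in\mathcal P.$$

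Under (b), every $x\in Y$ with $\varphi_i(x,\cdot)\geqslant0$ on $P_i^0$ lies in $B$. In particular $A(P)\subset B$. If (a) holds too, then $S_i(P)$ is compact for $P\in\mathcal P$.

The first lemma adapts a convex combination argument that is customary in the study of coercivity conditions (compare [5]).

**LEMMA 2.** *Assume (a) and (b). If $S_i(R)\neq\emptyset$ for all $R\in\mathcal P$ and $A(P)=\emptyset$ for some $P\in\mathcal P$, then $S_i(K_i)\ne\emptyset$.*

*Proof.* Let $R\in\mathcal P$ contain $P$. For $m\geqslant2$, the polytope $R_m=(1-\frac1m)P+\frac1mR$ lies between $P$ and $R$. Choose $x^m\in S_i(R_m)$. Since $x^m\notin A(P)$, there is $p\in P$ with $\varphi_i(x^m,p)\leqslant0$. For $z\in R$, convexity gives
$$0\leqslant\varphi_i\Big(x^m,\big(1-\tfrac1m\big)p+\tfrac1mz\Big)\leqslant\tfrac1m\,\varphi_i(x^m,z).$$
Thus $x^m$ belongs to the compact set $S_i(R)$.

In the finite-dimensional span of $R$, the distance from $x_i^m$ to $P$ tends to zero. A cluster point of $(x^m)$ therefore belongs to
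$$\Sigma_R=\{x\in S_i(R)\mid x_i\in P\}.$$
The sets $\Sigma_R$ are nonempty and compact, and they decrease as $R$ increases. Hence they have a common point. It lies in $S_i(K_i)$, because each point of $K_i$ belongs to some $R$. □

When no $A(P)$ is empty, condition (a) cannot be applied directly, since it concerns solutions over one fixed box. We construct such a box by a transfinite closing-off argument, of the kind used in set-theoretic topology.

**LEMMA 3.** *Assume (a) and (b). If $\bar x\in\operatorname{cl}A(P)$ for all $P\in\mathcal P$, then $\bar x\in S_i(K_i)$.*

*Proof.* Note that $\bar x\in B$. We prove the following statement by induction on the infinite cardinal $\kappa$.

$(H_\kappa)$ *If $Z\subset K_i$ and $\Phi\subset X^*$ have cardinality at most $\kappa$, there is $u\in Y$ such that $\varphi_i(u,\cdot)\geqslant0$ on $\operatorname{co}(P_i^0\cup Z)$ and $\langle g,u-\bar x\rangle=0$ for all $g\in\Phi$.*

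This will suffice, since the choice $Z=K_i$, $\Phi=X^*$ forces $u=\bar x$.

We may suppose that $Z$ and $\Phi$ are nonempty. Write $Z=\{z^\alpha\mid\alpha<\kappa\}$ and $\Phi=\{g^\alpha\mid\alpha<\kappa\}$, allowing repetitions. We construct recursively points $u^\alpha\in Y$ and closed convex sets $V_\alpha\subset X_i$ containing $\bar x_i$, for $\alpha<\kappa$. With the notation
$$D_\alpha=\operatorname{co}\big(P_i^0\cup\{\bar x_i\}\cup\{z^\gamma\mid\gamma\leqslant\alpha\}\cup\{u_i^\gamma\mid\gamma<\alpha\}\big),$$
they will satisfy
$$\varphi_i(u^\alpha,\cdot)\geqslant0\ \text{ on }\operatorname{co}(D_\alpha\cup V_\alpha),\tag{2}$$
$$u_i^\alpha\in V_\gamma\ \text{ for }\gamma<\alpha,\tag{3}$$
$$\lim_{\alpha<\kappa}\langle g^\gamma,u^\alpha-\bar x\rangle=0\ \text{ for each }\gamma<\kappa.\tag{4}$$

*The construction for $\kappa=\aleph_0$.* Here each $V_\gamma$ will be a neighborhood of $\bar x_i$. At step $\alpha$ we have $D_\alpha\in\mathcal P$, so $\bar x\in\operatorname{cl}A(D_\alpha)$. We can therefore choose $u^\alpha\in A(D_\alpha)$ satisfying (3) and
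$$|\langle g^\gamma,u^\alpha-\bar x\rangle|<\frac1{\alpha+1}\quad\text{for }\gamma\leqslant\alpha.$$
The open set $\{z\in X_i\mid\varphi_i(u^\alpha,z)>0\}$ contains the compact set $D_\alpha$. Hence it contains $D_\alpha+W$ for some closed convex neighborhood $W$ of $0$. Put $V_\alpha=\bar x_i+W$. The set $D_\alpha+W$ is convex and contains $D_\alpha\cup V_\alpha$, which proves (2).

*The construction for $\kappa>\aleph_0$.* Here we take
$$V_\gamma=\{v\in X_i\mid\langle f,v-\bar x_i\rangle=0\text{ for all }f\in E_\gamma\},$$
where $E_\gamma\subset F_i(u^\gamma)$ has cardinality at most $\max\{|\gamma|,\aleph_0\}$. We regard $X_i^*$ as a subspace of $X^*$.

At step $\alpha$, let $\lambda=\max\{|\alpha|,\aleph_0\}<\kappa$. The set $D_\alpha$ is the convex hull of a set $Z_\alpha$ of at most $\lambda$ points. Apply $(H_\lambda)$ to $Z_\alpha$ and to the set $\{g^\gamma\mid\gamma\leqslant\alpha\}\cup\bigcup_{\gamma<\alpha}E_\gamma$, which also has at most $\lambda$ elements. We obtain $u^\alpha\in Y$ such that (3) holds, $\varphi_i(u^\alpha,\cdot)\geqslant0$ on $D_\alpha$, and $\langle g^\gamma,u^\alpha-\bar x\rangle=0$ for $\gamma\leqslant\alpha$.

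For each nonempty finite $N\subset Z_\alpha$, the set
$$\big\{(\langle f,z-u_i^\alpha\rangle)_{z\in N}\ \big|\ f\in F_i(u^\alpha)\big\}\subset\mathbb R^N$$
is separable. Choose countably many functionals $f\in F_i(u^\alpha)$ that give a dense subset of it. Let $E_\alpha$ consist of all functionals chosen in this way. Then $|E_\alpha|\leqslant\lambda$ and
$$\varphi_i(u^\alpha,d)=\sup_{f\in E_\alpha}\langle f,d-u_i^\alpha\rangle\quad\text{for all }d\in D_\alpha.$$
A point of $\operatorname{co}(D_\alpha\cup V_\alpha)$ has the form $w=(1-t)d+tv$ with $d\in D_\alpha$, $v\in V_\alpha$ and $t\in[0,1]$. Every $f\in E_\alpha$ takes the same value at $w$ as at $d'=(1-t)d+t\bar x_i\in D_\alpha$. Thus $\varphi_i(u^\alpha,w)\geqslant\varphi_i(u^\alpha,d')\geqslant0$, which is (2).

*Passage to the limit, in both cases.* By (2) and (b), the net $(u^\alpha)_{\alpha<\kappa}$ lies in $B$. Let $u\in B$ be a cluster point. Then $u_j\in C_j$ for $j\neq i$. By (3), $u_i\in V_\gamma$ for every $\gamma$. By (4), $\langle g,u-\bar x\rangle=0$ for every $g\in\Phi$.

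For $\beta<\kappa$, put
$$L_\beta=\operatorname{co}\big(D_\beta\cup\{u_i^\gamma\mid\gamma<\kappa\}\cup\{u_i\}\big)\subset K_i.$$
Let $\alpha\geqslant\beta$. The set $D_\beta$ and the points $u_i^\gamma$ with $\gamma<\alpha$ lie in $D_\alpha$. The point $u_i$ and the points $u_i^\gamma$ with $\gamma>\alpha$ lie in $V_\alpha$. Hence every point of $L_\beta$ lies on a segment joining $u_i^\alpha$ to a point of $\operatorname{co}(D_\alpha\cup V_\alpha)$. By (1) and (2), $u^\alpha\in S_i(L_\beta)$.

The box with factors $L_\beta$ and $C_j$ contains $P^0$ and $u$, so (a) gives $u\in S_i(L_\beta)$. The sets $L_\beta$ cover $\operatorname{co}(P_i^0\cup Z)$, and $(H_\kappa)$ follows. □

**THEOREM 4.** *Let $K_i\subset X_i$ be nonempty and convex, and let $F_i:K\to2^{X_i^*}$ have nonempty values, for $i=1,\dots,n$. Suppose that (a), (b) and (c) hold for some polytopal box $P^0$ and some weakly compact set $B\subset K$. Then the solution set of (VI) is nonempty and weakly compact.*

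*Proof.* We show by induction on $i=0,\dots,n$ that
$$S(K_1\times\dots\times K_i\times P_{i+1}\times\dots\times P_n)\ne\emptyset$$
for all polytopes $P_j$ with $P_j^0\subset P_j\subset K_j$. For $i=0$ this is (c).

Suppose that it holds for $i-1$. Take $C_j=K_j$ for $j<i$ and $C_j=P_j$ for $j>i$. The induction hypothesis says that $S_i(R)\ne\emptyset$ for all $R\in\mathcal P$. If some $A(P)$ is empty, Lemma 2 gives $S_i(K_i)\ne\emptyset$. Otherwise the sets $\operatorname{cl}A(P)$ are nonempty closed subsets of $B$ that decrease as $P$ increases. They have a common point, which belongs to $S_i(K_i)$ by Lemma 3.

For $i=n$ we get $S(K)\ne\emptyset$. This set is closed in $K$ by (a) and contained in $B$ by (b), so it is compact. □

To compare Theorem 4 with [13], we recall the notion used there.

**DEFINITION 5.** The mapping $F=(F_1,\dots,F_n)$ is *C-pseudomonotone* on $K$ if, for all $x,y\in K$ and every net $x^\alpha\rightharpoonup x$ in $K$, the inequalities
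$$\sum_{i=1}^n\varphi_i\big(x^\alpha,(1-t)x_i+ty_i\big)\geqslant0\quad\text{for all }t\in[0,1]\text{ and all }\alpha$$
imply $\sum_{i=1}^n\varphi_i(x,y_i)\geqslant0$.

**REMARK 6.** Theorem 4 contains [13, Theorem 6]. There $K$ is closed, which we read in the weak topology; for locally convex spaces this makes no difference.

*Proof.* Let $F$ be C-pseudomonotone and let $x^\alpha\in S(C)$ converge to $x\in C$. For $y\in C$ the segment $[x,y]$ lies in $C$, so Definition 5 gives $\sum_i\varphi_i(x,y_i)\geqslant0$. Thus (a) holds.

The coercivity hypothesis of [13] provides $z^0\in K$ and a compact set $B'$ with $\sum_i\varphi_i(x,z_i^0)<0$ on $K\setminus B'$. This gives (b) with $P^0=\{z^0\}$ and $B=B'\cap K$. The other two hypotheses of [13] give (c) by Lemma 1. □

The next result shows in what sense (a) and (c) are optimal.

**THEOREM 7.** *Suppose that every $F_i(x)$ is nonempty and contained in a weak\* compact convex set. Then the following are equivalent:*

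*(i) $S(C)$ is nonempty and weakly compact for every weakly compact box $C$;*

*(ii) $S(C)$ is weakly closed for every weakly compact box $C$, and nonempty for every polytopal box $C$.*

*Proof.* Clearly (i) implies (ii). Assume (ii) and let $C$ be a compact box. We apply Theorem 4 with $C$ in place of both $K$ and $B$, and with $P^0$ a point of $C$. Only (a) needs to be checked.

Each $F_i(x)$ lies in a balanced, convex, weak\* compact set. Hence $\varphi_i(x,\cdot)$ is continuous for the Mackey topology. A convex set has the same closure in this topology as in the weak one. For every box $C'\subset C$ we therefore have $S(C')=C'\cap S(\operatorname{cl}C')$. Since $\operatorname{cl}C'$ is a compact box, this set is closed in $C'$. □

Condition (a) can be verified by comparing two solutions with each other, one component at a time.

**DEFINITION 8.** Let the $X_i$ be Banach spaces and let $F$ be single-valued. We call $F$ a *P-mapping modulo a compact operator* if there are a compact linear operator $T$ from $X$ into a Banach space and a function $\omega:[0,\infty)\to[0,\infty)$, continuous at $0$ with $\omega(0)=0$, such that for all $x,y\in K$
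$$\max_{i\in I}\langle F_i(x)-F_i(y),x_i-y_i\rangle\leqslant0\quad\Longrightarrow\quad\|x-y\|\leqslant\omega(\|T(x-y)\|).$$

For $T=0$ this is the P-property of Moré and Rheinboldt [20], in the partitioned form of [10, Section 3.5]. The definition also covers the Gårding-type inequality
$$\max_{i\in I}\langle F_i(x)-F_i(y),x_i-y_i\rangle\geqslant c\|x-y\|^2-\|T(x-y)\|^2,\qquad c>0.$$

**COROLLARY 9.** *Let the $X_i$ be Banach spaces and let $F$ be a P-mapping modulo a compact operator, continuous from the norm topology to the weak\* topology. If (b) holds, in particular if $K$ is weakly compact, then $S(K)$ is nonempty and norm compact.*

*Proof.* Lemma 1 gives (c). Let $C\supset P^0$ be a box. Any $x,y\in S(C)$ satisfy $\langle F_i(x)-F_i(y),x_i-y_i\rangle\leqslant0$ for every $i$, so $\|x-y\|\leqslant\omega(\|T(x-y)\|)$.

Let a net in $S(C)\subset B$ converge weakly to $x\in C$. It is bounded, so its image under $T$ converges in norm. The net is therefore norm Cauchy and converges to $x$ in norm. Choose a sequence $x^m\in S(C)$ with $\|x^m-x\|\to0$. The sequence $F_i(x^m)$ converges weak\* to $F_i(x)$, and hence is bounded. Passing to the limit in the inequalities gives $x\in S(C)$.

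Thus (a) holds and Theorem 4 applies. The same argument shows that the weak and norm topologies agree on $S(K)$. □

**REMARK 10.** Theorem 4 is strictly more general than [13, Theorem 6], even if the components may be weighted.

Let $K_1=K_2$ be the closed unit ball of $\ell^2$, with orthonormal basis $(e_m)$. Put $g(v)=\|v\|^{-1/2}v$, $g(0)=0$, $\Pi v=\langle v,e_1\rangle e_1$, and
$$F_1(x)=x_1-g(x_2),\qquad F_2(x)=x_2-\Pi x_1.$$
The premise in Definition 8 implies
$$\|x_1-y_1\|\leqslant\|g(x_2)-g(y_2)\|,\qquad\|x_2-y_2\|\leqslant\|\Pi(x_1-y_1)\|.$$
Since $g$ is uniformly continuous, Corollary 9 applies with $Tx=\Pi x_1$. The solution is not unique, as $F$ vanishes at $0$ and at $\pm(e_1,e_1)$.

Now let $a_1,a_2>0$ and $F^a=(a_1F_1,a_2F_2)$. For $s\in(0,1)$ and $m\geqslant3$, the points
$$x^m=\Big(\frac s3e_2+\frac s2e_m,\ s^2e_m\Big)\quad\text{converge weakly to}\quad x=\Big(\frac s3e_2,\ 0\Big).$$
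If $s$ is small enough, then for all $t\in[0,1]$
$$\langle F^a(x^m),tx-x^m\rangle\geqslant\tfrac5{36}a_1s^2-a_2s^4>0.$$
On the other hand, $\langle F^a(x),0-x\rangle=-a_1s^2/9<0$. So $F^a$ is not C-pseudomonotone. It is not quasimonotone either, because $\langle F^a(x/2),x^m-x/2\rangle$ and $\langle F^a(x^m),x/2-x^m\rangle$ are both positive.

**REMARK 11.** Condition (a) cannot be omitted. Take $n=1$ and $F(x)=x-h(x)$, where $h$ is a norm continuous self-map of the closed unit ball of $\ell^2$ without fixed points [16]. Then (b) and (c) hold on this ball, but a solution would be a fixed point of $h$.

Nor can (c) be restricted to polytopes of bounded dimension. For every even $N$ we give an unsolvable problem in $\mathbb R^N$, with $n=1$, which satisfies (a) and (b) and is solvable over all polytopes of dimension less than $N$.

Let $K=\{|x|\leqslant3\}$ and let $J$ be an orthogonal skew-symmetric matrix. Choose a continuous function $\theta$ on $[0,3]$ with $\theta=\pi$ on $[0,2]$ and $\theta(3)=0$. Put
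$$G(x)=\cos\theta(|x|)\,x+\sin\theta(|x|)\,Jx.$$
Choose unit vectors $v_1,\dots,v_p$ such that every unit vector is within $1/4$ of one of them. Choose radii $1<r_1<\dots<r_p<2$, and let
$$M_l=\{x\mid |x|=r_l,\ |\langle v_l,x\rangle|\leqslant r_l/4\}.$$
Define $F(0)=\{v_1\}$, define $F(x)=\{-x\}\cup\{f\mid|f-v_l|\leqslant1/4\}$ for $x\in M_l$, and put $F(x)=\{G(x)\}$ elsewhere. This mapping has compact values and is upper semi-continuous on $K\setminus\{0\}$.

*There is no solution over $K$.* At a boundary point we have $F(x)=\{x\}$, and the inequality fails for $y=0$. At an interior point outside the sets $M_l$, the value is a single nonzero vector. At $x\in M_l$, the direction $d=x/|x|-v_l$ satisfies $\langle-x,d\rangle<0$. It also satisfies $\langle f,d\rangle\leqslant\frac14-1+\frac12<0$ whenever $|f-v_l|\leqslant1/4$.

*Conditions (a) and (b) hold.* We take $B=K$. By upper semi-continuity, it suffices to show that $0$ is not an accumulation point of any $S(C)$. Otherwise there are $x^m\in S(C)$ with $0<|x^m|<1$ and $x^m\to0$. After passing to a subsequence, $\langle x^m,x^1\rangle\geqslant|x^m||x^1|/2$ for all $m$. But $\langle-x^m,x^1-x^m\rangle\geqslant0$, so $|x^1|\leqslant2|x^m|\to0$, a contradiction.

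*Every polytope $R\subset K$ of dimension less than $N$ has a solution.* If $0\notin R$, use Lemma 1. If $R\subset\{|x|\leqslant2\}$, a point of $R$ of largest norm is a solution. In the remaining case, $R$ contains $0$ and a point of norm greater than $2$, and $R\subset v^\perp$ for some unit vector $v$. Choose $l$ with $|v-v_l|\leqslant1/4$ and $x\in R$ with $|x|=r_l$. Then $x\in M_l$ and $v\in F(x)$, so $x\in S(R)$.

## 3. Behavior of the solution set

Suppose now that the mappings $F_i:K\times[0,1]\to2^{X_i^*}$ depend on a parameter $\mu\in[0,1]$. Let $S_\mu(C)$ be the corresponding solution sets, and put
$$\Gamma(C)=\{(x,\mu)\in C\times[0,1]\mid x\in S_\mu(C)\}.$$
Conditions for the closedness of such graphs are given in [13, Section 3]. We show that closedness in turn gives a connected branch of solutions, as in Browder's continuation theorem [8]. The proof adapts the device of Solan and Solan [21], treating the parameter as one more unknown.

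**THEOREM 12.** *Let $P^0$ be a polytopal box and let $B\subset K$ be weakly compact. Assume that:*

*(a′) $\Gamma(C)$ is weakly closed in $C\times[0,1]$ for each box $C\supset P^0$;*

*(b′) for each $\mu$, the mapping $F(\cdot,\mu)$ satisfies (b) with these $P^0$ and $B$;*

*(c′) each $F_i$ has nonempty weak\* compact values and is weak\* upper semi-continuous on $P\times[0,1]$, for each polytopal box $P\supset P^0$.*

*Then $\Gamma(K)$ contains a weakly compact, weakly connected set that meets both $K\times\{0\}$ and $K\times\{1\}$.*

*Proof.* By (a′) and (b′), $\Gamma(K)$ is compact. Suppose that none of its components meets both ends. In a compact Hausdorff space, components and quasi-components coincide. Hence $\Gamma(K)$ is the disjoint union of compact sets $\Gamma_0$ and $\Gamma_1$, where $\Gamma_0$ contains all its points with $\mu=0$ and $\Gamma_1$ contains all those with $\mu=1$. By complete regularity, there is a continuous function $\psi:X\times\mathbb R\to[-1,1]$ equal to $-1$ on $\Gamma_0$ and to $1$ on $\Gamma_1$.

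Add the factor $K_{n+1}=[0,1]$ and the mapping $F_{n+1}(x,\mu)=\{\psi(x,\mu)\}$. We apply Theorem 4 with $P^0\times[0,1]$ and $B\times[0,1]$. The boxes to be tested have the form $C\times[0,1]$, and their solution sets are
$$\{(x,\mu)\in\Gamma(C)\mid\psi(x,\mu)(\nu-\mu)\geqslant0\text{ for all }\nu\in[0,1]\}.$$
These sets are closed in $C\times[0,1]$, so (a) holds. Condition (b) follows from (b′), and (c) follows from (c′) and Lemma 1.

The enlarged problem therefore has a solution $(x,\mu)\in\Gamma(K)$. If it lies in $\Gamma_0$, the last inequality forces $\mu=1$. If it lies in $\Gamma_1$, it forces $\mu=0$. Both cases contradict the choice of $\Gamma_0$ and $\Gamma_1$. □

## References

[1] Q. H. Ansari and Z. Khan, *Relatively B-pseudomonotone variational inequalities over product of sets*, J. Inequal. Pure Appl. Math., **4**, 1 (2003), article 6.

[2] D. Aussel, K. Cao Van and D. Salas, *Quasi-variational inequality problems over product sets with quasi-monotone operators*, SIAM J. Optim., **29** (2019), 1558–1577.

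[3] D. Aussel and N. Hadjisavvas, *On quasimonotone variational inequalities*, J. Optim. Theory Appl., **121** (2004), 445–450.

[4] M. Bianchi, G. Kassay and R. Pini, *Regularization of Brézis pseudomonotone variational inequalities*, Set-Valued Var. Anal., **29** (2021), 175–190.

[5] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63** (1994), 123–145.

[6] H. Brézis, *Équations et inéquations non linéaires dans les espaces vectoriels en dualité*, Ann. Inst. Fourier, **18** (1968), 115–175.

[7] H. Brézis, L. Nirenberg and G. Stampacchia, *A remark on Ky Fan's minimax principle*, Boll. Unione Mat. Ital., **6** (1972), 293–300.

[8] F. E. Browder, *On continuity of fixed points under deformations of continuous mappings*, Summa Brasil. Math., **4** (1960), 183–191.

[9] E. Ernst and M. Théra, *A converse to the Lions–Stampacchia theorem*, ESAIM Control Optim. Calc. Var., **15** (2009), 810–817.

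[10] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, vol. I, Springer, 2003.

[11] K. Fan, *A generalization of Tychonoff's fixed point theorem*, Math. Ann., **142** (1961), 305–310.

[12] A. P. Farajzadeh and J. Zafarani, *Equilibrium problems and variational inequalities in topological vector spaces*, Optimization, **59** (2010), 485–499.

[13] D. Inoan, *Existence and behavior of solutions for variational inequalities over products of sets*, Math. Inequal. Appl., **12** (2009), 753–762.

[14] D. Inoan and J. Kolumbán, *On pseudomonotone set-valued mappings*, Nonlinear Anal., **68** (2008), 47–53.

[15] R. John, *A note on Minty variational inequalities and generalized monotonicity*, in Generalized Convexity and Generalized Monotonicity, Springer, 2001, 240–246.

[16] S. Kakutani, *Topological properties of the unit sphere of a Hilbert space*, Proc. Imp. Acad. Tokyo, **19** (1943), 269–271.

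[17] B. T. Kien and G. M. Lee, *An existence theorem for generalized variational inequalities with discontinuous and pseudomonotone operators*, Nonlinear Anal., **74** (2011), 1495–1500.

[18] B. T. Kien, M.-M. Wong, N.-C. Wong and J.-C. Yao, *Solution existence of variational inequalities with pseudomonotone operators in the sense of Brézis*, J. Optim. Theory Appl., **140** (2009), 249–263.

[19] I. V. Konnov, *Relatively monotone variational inequalities over product sets*, Oper. Res. Lett., **28** (2001), 21–26.

[20] J. Moré and W. Rheinboldt, *On P- and S-functions and related classes of n-dimensional nonlinear mappings*, Linear Algebra Appl., **6** (1973), 45–68.

[21] E. Solan and O. N. Solan, *Browder's theorem through Brouwer's fixed point theorem*, Amer. Math. Monthly, **130** (2023), 370–374.

[22] D. Steck, *Brezis pseudomonotonicity is strictly weaker than Ky–Fan hemicontinuity*, arXiv:1810.03995 (2018).
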